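# How Far Can Comparability Be Relaxed? Sharp Limits for Long-Term Treatments under Parallel Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** The longitudinal surrogate framework of Huang et al. (2023) estimates the effect of a sustained treatment at horizon $T$ from an A/B test of length $T_E$. It requires comparable dynamics across dates, or parallel trends at every pair of treated and control states. We determine the price of weakening this requirement. We study bounded linear models with time-varying coefficients, $D$ observed surrogates of nondegenerate covariance, and a separate primary outcome. Suppose that parallel trends holds at all dates and lags, but only at the baseline mean state. Then the experiment identifies all long-term effects throughout this class if and only if $T_E\ge 2D+1$. In that range, with $N$ subjects per arm and violations of size at most $\varepsilon$, the minimax root mean squared error is of order
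$$\min\{1,\ (T/T_E)^{2D+1}(N^{-1/2}+\varepsilon)\}.$$
A new regression-based estimator attains this rate, while the original identification formula can have the wrong sign. We also give the exact experiment lengths needed when parallel trends holds only at equal states, or only at short lags.

## 1. Introduction

A product change may stay in place for months, while the A/B test that justifies it lasts a few weeks. Methods for such persistent treatments remain on the industry's list of open challenges (Sigerson et al. 2026). Any method must assume that something seen in the experiment persists afterwards.

Huang et al. (2023) assume that the dynamics persist. They learn how a vector of surrogates evolves in each arm and iterate the fitted map. Because this *comparability* assumption is demanding, they also offer a relaxation, *parallel trends*, under which the arms may shift over time by equal amounts. Imposed at every pair of states, however, that condition still forces each slope of the outcome on the surrogates to be constant in calendar time. Each run of their diagnostic test examines only one pair of states.

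We ask what remains possible when parallel trends holds at one pair. In words, a population with the baseline mean surrogates would show the same effect curve whenever the treatment was launched. The dynamics in each arm may otherwise change freely.

In the linear model with $D$ observed surrogates of nondegenerate covariance, this condition still identifies every long-term effect, provided that the experiment lasts $2D+1$ periods. No shorter experiment suffices. Table 1 gives the exact length for this and other versions of the assumption.

**Table 1.** Shortest experiment that identifies every long-term effect, under Assumptions 1 and 2 below.

| States at which parallel trends holds | Lags | Shortest $T_E$ |
|---|---|---|
| All pairs | All | $1$ |
| Equal states | All | $D+1$ |
| Baseline mean only | All | $2D+1$ |
| All pairs | At most $T_E$ | $2D+1$ |
| Equal states, or baseline mean only | At most $T_E$ | None |

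Our main result gives the statistical price for bounded outcomes. Write $R=T/T_E$. With parallel trends at all pairs, order $R^2$ subjects suffice for a fixed small error. With parallel trends at the baseline mean only, order $R^{4D+2}$ subjects are necessary and sufficient. Violations of the assumption are amplified by a factor of order $R^{2D+1}$. The bounds match up to constants that depend only on $D$ and the covariance bound.

The closest work is the parallel trends appendix of Huang et al. (2023), whose framework extends the surrogate index of Athey et al. (2019). Tang et al. (2022) allow a common additive shock on top of fixed linear dynamics. Tran et al. (2024) allow levels to move, provided that the difference between arms is the one generated by fixed Markov transitions. Both keep a time-invariant transition law, which we do not assume. Tu et al. (2022) give minimax rates for regression from many trajectories, also with time-invariant coefficients.

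Other work restricts time paths directly, through an exponential learning curve (Hohnhold et al. 2015) or latent factors of low Hankel rank (Shen 2026). Here a recurrence is derived from a causal assumption, one that resembles effect homogeneity across cohorts (Sun and Abraham 2021). Hartog et al. (2026) report that effects are less volatile than outcome levels, and exploit this using past long experiments. We know of no earlier length threshold or minimax bound for longitudinal surrogates under parallel trends.

Several of our tools have classical origins. That a translation-invariant kernel of finite rank satisfies a recurrence goes back to Levi-Civita (1913), and underlies realization theory (Ho and Kalman 1966, Silverman and Meadows 1969). Our weighting of launch dates is reminiscent of synthetic control (Abadie et al. 2010). Moving the unstable roots of a fitted recurrence is standard in linear prediction (Makhoul 1975), and nearly cancelling exponentials are standard in super-resolution lower bounds (Donoho 1992). The main work in our lower bound is to realize such curves by two bounded arms whose subject-level data are also nearly indistinguishable.

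## 2. Longitudinal Surrogates without Comparability

### 2.1. Problem Setup

Each arm $w\in\{0,1\}$ has $N$ independent and identically distributed subjects, and the arms are independent. A subject has surrogates $S_t\in[-1,1]^D$ for $t\ge0$ and primary outcomes $Y_t\in[-1,1]$ for $t\ge1$. The baseline $S_0$ has the same law in both arms, with mean $\mu$. We observe all dates through $T_E\ge 1$ and wish to estimate
$$\tau_T=\mathbb E[Y_T\mid w=1]-\mathbb E[Y_T\mid w=0],\qquad T>T_E .$$
We omit other pre-treatment covariates.

**Assumption 1 (Linear Surrogacy).** For every $t\ge1$ and $w$, there are affine maps $g^w_t:[-1,1]^D\to[-1,1]^D$ and $h^w_t:[-1,1]^D\to[-1,1]$ such that, in arm $w$,
$$\mathbb E[S_t\mid S_0,\dots,S_{t-1}]=g_t^w(S_{t-1}),\qquad \mathbb E[Y_t\mid S_0,\dots,S_{t-1}]=h_t^w(S_{t-1}).$$

**Assumption 2 (Variation).** For a fixed $\kappa\in(0,3/4]$, we have $\operatorname{Cov}(S_t)\succeq\kappa I$ in both arms for $0\le t\le T_E$.

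Assumption 1 is a bounded, conditional-mean form of the surrogacy and extended linearity assumptions of Huang et al. Assumption 2 makes their regressions well posed. Throughout, $c$ and $C$ denote positive constants that depend only on $D$ and $\kappa$.

Put $g^w_{t,u}=g^w_t\circ\dots\circ g^w_{u+1}$, with $g^w_{u,u}$ the identity, and $h^w_{t,u}=h^w_t\circ g^w_{t-1,u}$. These are their generalized pivot and surrogate indices. For a pair of states $z=(s^1,s^0)\in\mathbb R^{2D}$, define
$$F_{t,u}(z)=\big(g^1_{t,u}(s^1),\,g^0_{t,u}(s^0)\big),\qquad e_{t,u}(z)=h^1_{t,u}(s^1)-h^0_{t,u}(s^0).$$
Thus $e_{t,u}(z)$ is the contrast at date $t$ between arms that start from $z$ at date $u$. With $z_0=(\mu,\mu)$,
$$\tau_t=e_{t,0}(z_0),\qquad e_{t,u}=e_{t,v}\circ F_{v,u}\quad(u\le v<t).\tag{1}$$

An affine map from the cube to $[-1,1]$ has slope of $\ell_1$ norm at most one. Hence $F_{t,u}$ is 1-Lipschitz and $e_{t,u}$ is 2-Lipschitz in the maximum norm. For $t\le T_E$, both maps are identified by regression on $S_u$.

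### 2.2. Existing Results and New Challenges

**Definition 1 (Parallel Trends).** Let $\mathcal Z\subseteq\mathbb R^{2D}$ be a specified affine subspace containing $z_0$. Parallel trends holds on $\mathcal Z$ with tolerance $\varepsilon$ if
$$|e_{u+\delta,u}(z)-e_{\delta,0}(z)|\le\varepsilon\qquad\text{for all } z\in\mathcal Z,\ u\ge0,\ \delta\ge1 .$$
The tolerance is zero unless stated otherwise. The condition is

- *full* if $\mathcal Z=\mathbb R^{2D}$;
- *same-state* if $\mathcal Z=\{(s,s):s\in\mathbb R^D\}$;
- *matched* if $\mathcal Z=\{z_0\}$.

Its *short-lag* version requires only $\delta\le T_E$.

Assumption 2′ of Huang et al., read for all pairs of states, is the full condition on dates up to $T$. We let the calendar continue past $T$, and say below where this matters. Their Theorem 2′ states that
$$\tau_T=e_{r,0}\circ F_{\delta_m,0}\circ\dots\circ F_{\delta_1,0}(z_0),\qquad T=\delta_1+\dots+\delta_m+r,\tag{2}$$
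where no block is longer than $T_E$. For $T>2T_E$ they add an extended parallel trends assumption.

The matched condition is suggested by their test, which matches subjects across two dates and computes a difference in differences. Suppose that the earlier window starts at baseline and every subject is matched. By linearity, the population value of that statistic is $e_{\delta,0}(z_0)-e_{u+\delta,u}(z_0)$.

Under the matched condition, the maps $F_{\delta,0}$ need not describe later dates. Formula (2) can then fail (Example 2), so a different argument is needed.

### 2.3. Identification Results

We begin with the idea in the matched case. Imagine launching the experiment at several dates $u_j$, always from $z_0$, and stopping every copy at a common date $v\le T_E$. The data determine the mean states $F_{v,u_j}(z_0)$ of these copies. After date $v$, all copies face the same unknown affine dynamics. An affine relation among their states therefore holds among their outcomes forever.

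**Lemma 1.** *Suppose that Assumption 1 and matched parallel trends with tolerance $\varepsilon$ hold. Let $0\le u_j\le v$, $\sum_jp_j=0$ and $\sum_j|p_j|=1$. Then, for every $r\ge1$,*
$$\Big|\sum_jp_j\tau_{r+v-u_j}\Big|\le2\Big\|\sum_jp_jF_{v,u_j}(z_0)\Big\|_\infty+\varepsilon .$$

Any $2D+2$ points in $\mathbb R^{2D}$ are affinely dependent, so the launch dates $0,\dots,2D+1$ yield a recurrence for the effect curve. In general, each dimension removed from $\mathcal Z$ costs at most one period.

**Theorem 1 (Fewer States).** *Suppose that Assumptions 1 and 2 hold, and that parallel trends holds on a subspace $\mathcal Z$ of codimension $k$.*

1. *If $T_E\ge k+1$, then $\tau_T$ is identified for every $T$.*
2. *This length is necessary for the same-state condition ($k=D$), for the matched condition ($k=2D$), and for some $\mathcal Z$ of every codimension $1\le k\le2D$. In each case, two admissible models generate the same data whenever $T_E\le k$, but have $\tau_T=1/2$ and $\tau_T=-1/2$ for every $T>k$.*

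Identification of a given $\tau_T$ uses parallel trends only at dates up to $T+k$.

One can instead weaken the assumption in the lags. Repeated experiments of length $T_E$ can compare effects only at lags $\delta\le T_E$, which makes the short-lag version natural.

**Theorem 2 (Fewer Lags).** *Suppose that Assumptions 1 and 2 hold.*

1. *Short-lag full parallel trends identifies $\tau_T$ for $T\le2T_E$. If $T_E\ge2D+1$, it implies full parallel trends at every lag.*
2. *If $T_E\le2D$, short-lag full parallel trends does not identify $\tau_T$ for any $T>2T_E$.*
3. *Short-lag same-state parallel trends does not identify $\tau_T$ for any $T>T_E$.*

A long enough experiment thus allows one to give up most states or to give up the long lags, but not both.

## 3. Estimation and Lower Bounds

### 3.1. Estimation Strategies

We estimate $g^w_{t,u}$ and $h^w_{t,u}$ by least squares on $(1,S_u)$ within arm $w$. Fitted values are clipped to $[-1,1]$, and are set to zero if the design is singular. Let $\hat z_0=(\hat\mu,\hat\mu)$, where $\hat\mu$ is the baseline sample mean. The full condition provides our benchmark.

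**Proposition 1.** *Under Assumptions 1 and 2 and full parallel trends, (2) holds for every $T$ with no extended assumption. With $\delta_1=\dots=\delta_m=T_E$, its plug-in estimator has root mean squared error at most $CR/\sqrt N$.*

For the matched condition, let $M=2D+1\le T_E$, $\ell=\lfloor T_E/M\rfloor$ and $v=M\ell$. Write $T=r_0+m\ell$ with $1\le r_0\le\ell$. The *launch-date estimator* has four steps.

1. Compute $\hat z_j=\hat F_{v,v-j\ell}(\hat z_0)$ for $j=1,\dots,M$.
2. By Gaussian elimination, find $p_0,\dots,p_M$ with $\sum_jp_j=0$, $\sum_jp_j\hat z_j=0$ and $\sum_j|p_j|=1$.
3. Take the roots of $p(x)=\sum_jp_jx^j$ and replace each root $\nu$ with $|\nu|>1$ by $\nu/|\nu|$. Let $q$ be the monic polynomial with the resulting roots, and let $d$ be its degree.
4. For $i<d$, let $\hat y_i$ be the difference in mean outcomes at date $r_0+i\ell$. Extend this sequence by the recurrence with characteristic polynomial $q$. Return $\hat y_m$, clipped to $[-2,2]$.

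The procedure requires no knowledge of $\varepsilon$ or $\kappa$.

### 3.2. The Minimax Rate

Let $\mathcal M(\varepsilon)$ be the class of models that satisfy Assumptions 1 and 2 and matched parallel trends with tolerance $\varepsilon$.

**Theorem 3 (Minimax Rate).** *For all $N\ge1$, $\varepsilon\ge0$ and $T>T_E\ge2D+1$,*
$$\inf_{\hat\tau}\ \sup_{\mathcal M(\varepsilon)}\big(\mathbb E(\hat\tau-\tau_T)^2\big)^{1/2}\ \asymp\ \min\Big\{1,\ \Big(\frac T{T_E}\Big)^{2D+1}\Big(\frac1{\sqrt N}+\varepsilon\Big)\Big\}.$$
*The implied constants depend only on $D$ and $\kappa$. The launch-date estimator attains the upper bound. The lower bound holds even when the surrogates are independent binary Markov chains.*

For $\varepsilon=0$ and a fixed small error, the farthest reachable horizon is therefore of order $T_EN^{1/(4D+2)}$. Under full parallel trends it is at least of order $T_E\sqrt N$. Even one surrogate gives a sample requirement of order $R^6$, against $R^2$ under the full condition.

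Three points clarify the scope of the theorem.

- The upper bound uses parallel trends and boundedness at all future dates. This excludes effect curves that grow exponentially until $T$.
- The lower bound keeps $Y$ separate from the surrogates and uses subject-level outcome noise, which longitudinal surrogacy permits. If outcomes must be independent given the surrogate path, the proof gives the lower bound with $NT_E$ in place of $N$.
- The lower bound also applies to staggered, switchback and adaptive assignment within the first $T_E$ dates (Appendix A.5).

## 4. Examples

All our constructions use the same conventions. We call the $2D$ coordinates of $z$ *slots*. The first $D$ belong to the treated arm and the rest to the control arm. Slots start as fair signs, evolve independently, and stay constant unless stated otherwise. To *redraw* a slot with mean $b$ is to replace it by an independent sign with that mean.

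A *readout* $e_{t,t-1}(z)=b+\sum_ja_jz_j$ specifies
$$h^1_t(s)=b+\sum_{j\le D}a_js_j,\qquad h^0_t(s)=-\sum_{j>D}a_js_{j-D}.$$
By default, $Y_t=h^w_t(S_{t-1})$. We always have $z_0=0$. Slot means stay in $[-1/2,1/2]$, so Assumption 2 holds.

**Example 1 (Two Arms Share a Delay).** Fix $1\le k\le2D$ and $\sigma\in\{-1,1\}$. Let $j(t)\in\{1,\dots,k\}$ be congruent to $t$ modulo $k$. At date $t$, redraw slot $j(t)$ with mean $1/2$. The readout is zero for $t\le k$ and $\sigma z_{j(t)}$ afterwards.

The value read at date $t>k$ was drawn at date $t-k$. Hence, on the subspace where the first $k$ slots vanish,
$$e_{t,u}(z)=\frac\sigma2\,\mathbf 1\{t-u>k\}.\tag{3}$$
Parallel trends holds on this subspace, and the first $k$ dates carry no information about $\sigma$. Taking $k=2D$ gives the matched case.

For the same-state case, take $k=D$, also redraw slot $D+j(t)$ with mean zero, and use the readout $\sigma(z_{j(t)}-z_{D+j(t)})$ for $t>D$. Equal starting states cancel, so (3) holds at every $z=(s,s)$.

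**Example 2 (Iteration Gives the Wrong Sign).** Fix $T>T_E$ and $\lambda\in(0,1)$, and put $G_t=\lambda^{-t}-1$. At date $t$, both arms redraw the first surrogate with probability $1-G_{t-1}/G_t$. The mean is $1/2$ under treatment and zero under control. Let $h^w_t(s)=bw-(1-\lambda^{t-1})s_1/2$.

From equal states at date $u$, the surrogate means differ by $(1-G_u/G_x)/2$ at date $x\ge\max\{u,1\}$. Therefore
$$e_{t,u}(s,s)=b-\tfrac14\big(1-\lambda^{t-1-u}\big),$$
and same-state parallel trends holds. The effect curve is strictly decreasing, so we can choose $b\in(0,1/4)$ with $\tau_{T_E}>0>\tau_T$.

The first redraw is certain and $h_1^w$ is constant, so each $e_{r,0}$ is a constant function. Formula (2) returns $\tau_r>0$ for every choice of blocks.

## 5. Conclusions and Future Research

In the linear surrogate model, long-term effects can be learned without stable dynamics if the effect curve is stable across launch dates for one reference population. The price is an experiment of $2D+1$ periods and error amplification of order $(T/T_E)^{2D+1}$. The condition concerns long lags too, and Theorem 2 shows that this part cannot be dropped.

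Two questions remain open. Under the same-state condition we know the exact experiment length but not the exact rate. For $D\ge2$ and $T_E\ge2D+1$, the exponent of $R$ lies between $2\lfloor D/2\rfloor+1$ and $2D+1$ (Theorem 3 and Appendix A.5). We also do not determine the rate when parallel trends is assumed only on a finite calendar.

## Appendix A. Missing Statements and Proofs

Write $n=T_E$ and $e_\delta=e_{\delta,0}$. We use the standard divided-difference identity. For a set $\Lambda$ of $b$ distinct numbers and an integer $i\ge0$,
$$\sum_{\lambda\in\Lambda}\frac{\lambda^i}{\prod_{\lambda'\ne\lambda}(\lambda-\lambda')}=H_{i-b+1}(\Lambda).\tag{4}$$
Here $H_j$ is the sum of all monomials of degree $j$ in the elements of $\Lambda$, and $H_j=0$ for $j<0$.

### A.1. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* By (1), $e_{v+r,v}(F_{v,u_j}(z_0))=e_{v+r,u_j}(z_0)$, which is within $\varepsilon$ of $\tau_{r+v-u_j}$. Multiply by $p_j$ and sum. The intercept of $e_{v+r,v}$ cancels, and its linear part has norm at most 2. ∎

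*Proof of Theorem 1.* Identify $z$ with $(1,z)$ and extend all affine maps to linear maps on $\mathbb R^{1+2D}$. The span $U$ of $\mathcal Z$ has codimension $k$, and $e_{u+\delta,u}=e_\delta$ on $U$.

Put $v=k+1$ and $V_j=\sum_{i=0}^jF_{v,v-i}U$. The $k+1$ inclusions $U=V_0\subseteq\dots\subseteq V_{k+1}$ cannot all be strict. So, for some $1\le d\le k+1$, there are linear maps $A_i:U\to U$ with
$$F_{v,v-d}=\sum_{i<d}F_{v,v-i}A_i\quad\text{on }U.$$
Since $v\le n$, we can choose $d$ and the $A_i$ as functions of the law of the data. Applying $e_{v+r,v}$ and using (1) gives
$$e_{r+d}=\sum_{i<d}e_{r+i}A_i\quad\text{on }U,\qquad r\ge1 .$$
The maps $e_1,\dots,e_d$ are identified. Hence so is every $e_T|_U$, and so is $\tau_T=e_T(z_0)$. Example 1 proves part 2. ∎

### A.2. Proof of Theorem 2

*Part 1.* If $n<T\le2n$, then $\tau_T=e_{T,n}(F_{n,0}(z_0))=e_{T-n}(F_{n,0}(z_0))$, which is identified.

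Now let $n\ge2D+1$. By (1) and the short-lag condition,
$$e_\delta\circ F_{u,u-1}=e_{\delta+1}\qquad(1\le\delta<n,\ u\ge1).$$
Affine functions on $\mathbb R^{2D}$ form a space of dimension $2D+1$. So some $e_d$ with $d\le n$ lies in $V=\operatorname{span}\{1,e_1,\dots,e_{d-1}\}$. By the display, composition with $F_{u,u-1}$ maps $V$ into itself, and acts there as an operator $A$ that does not depend on $u$. Since $e_{t,t-1}=e_1\in V$, we obtain $e_{u+\delta,u}=A^{\delta-1}e_1$ for all $u$ and $\delta$.

*Part 2.* Choose distinct $\lambda_1,\dots,\lambda_n\in(0,1/4]$. Put $b_j=b/\prod_{i\ne j}(\lambda_j-\lambda_i)$, with $b>0$ so small that all $|b_j|\le1/4$. For $j\le n$ and $\sigma=\pm1$, let slot $j$ at date $t$ be a sign with conditional mean $\lambda_jz_j+\sigma b_j\mathbf 1\{t=n+1\}$, where $z_j$ is its previous value. Use the readout $n^{-1}\sum_{j\le n}z_j$. By (4),
$$e_{t,u}(z)=\frac1n\sum_{j\le n}\lambda_j^{t-1-u}z_j+\frac{\sigma b}{n}\,\mathbf 1\{u\le n\}\,H_{t-2n-1}(\lambda_1,\dots,\lambda_n).$$
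The last term vanishes when $t-u\le n$, so the short-lag full condition holds. That term is nonzero for $u=0$ and $t>2n$, while the data do not depend on $\sigma$.

*Part 3.* At date 1, redraw slot 1 with mean $1/2$ and slot $D+1$ with mean zero. Use the readout zero through date $n$ and $\sigma(z_1-z_{D+1})$ afterwards. On equal states, $e_{t,u}$ is zero unless $u=0$ and $t>n$, when it equals $\sigma/2$. Again the data do not depend on $\sigma$. ∎

### A.3. Proofs of Proposition 1 and the Upper Bound in Theorem 3

**Lemma 2.** *Under Assumptions 1 and 2, let $f$ be $h^w_{t,u}$ or a coordinate of $g^w_{t,u}$, with $u<t\le n$. Its clipped least squares fit satisfies $\mathbb E\sup_{s\in[-1,1]^D}|\hat f(s)-f(s)|^2\le C/N$.*

*Proof.* The vector $X=(1,S_u)$ is bounded, and Assumption 2 gives $\mathbb EXX^\top\succeq cI$. By Chebyshev's inequality, the sample Gram matrix is at least $cI/2$ outside an event of probability at most $C/N$. On that event the error is at most 2. Outside it, the coefficient error is at most $C$ times the norm of the sample mean of $X$ times the population residual. This is an average of $N$ independent bounded vectors with mean zero. ∎

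*Proof of Proposition 1.* By (1) and the full condition, $e_{r+\delta}=e_r\circ F_{\delta,0}$. Iterating gives (2). The map $F_{n,0}$ is 1-Lipschitz and all fitted iterates lie in the cube, so each of the $m\le R$ iterations adds at most $\sup\|\hat F_{n,0}-F_{n,0}\|_\infty$ to the state error. Apply Lemma 2 to $\hat F_{n,0}$ and $\hat e_r$, and use $\mathbb E\|\hat\mu-\mu\|^2\le C/N$. ∎

Let $L$ be the shift $(Ly)_i=y_{i+1}$ on sequences indexed by $i\ge0$.

**Lemma 3.** *Let $p$ have degree $1\le d\le M$ and coefficients of $\ell_1$ norm one, and form $q$ as in Step 3 of the estimator. Let $y$ be bounded, with $\|p(L)y\|_\infty\le\eta$. If $q(L)\hat y=0$ and $|\hat y_i-y_i|\le\eta$ for $i<d$, then $|\hat y_m-y_m|\le C_M(m+1)^M\eta$ for all $m$.*

*Proof.* Factor $p(x)=a\prod_{|\lambda|\le1}(x-\lambda)\prod_{|\nu|>1}(1-x/\nu)$. Each linear factor has coefficient norm at most 2, so $|a|\ge2^{-M}$.

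Let $|\nu|>1$ and $\omega=\nu/|\nu|$. For any bounded complex sequence $y'$,
$$\|(L/\omega-L/\nu)y'\|_\infty\le(1-|\nu|^{-1})\|y'\|_\infty\le\|(1-L/\nu)y'\|_\infty .$$
Hence $\|(1-L/\omega)y'\|_\infty\le2\|(1-L/\nu)y'\|_\infty$. Replacing the outer roots one at a time gives $\|q(L)y\|_\infty\le4^M\eta$.

Let $\lambda_1,\dots,\lambda_d$ be the roots of $q$. Put $x^{(j)}=\prod_{i\le j}(L-\lambda_i)(\hat y-y)$ and $a_j=\max_{i\le m}|x^{(j)}_i|$. For $j<d$, we have $|x_0^{(j)}|\le2^j\eta$ and $x^{(j)}_{i+1}=\lambda_{j+1}x^{(j)}_i+x^{(j+1)}_i$. Since $|\lambda_{j+1}|\le1$, it follows that $a_j\le2^j\eta+ma_{j+1}$. Together with $a_d\le4^M\eta$, this bounds $a_0$. ∎

*Proof of the upper bound.* Let $y_i=\tau_{r_0+i\ell}$, so that $|y_i|\le2$. The dates $r_0+i\ell$ with $i<M$ lie within the experiment. Put
$$\eta=\varepsilon+2\max_{0\le j\le M}\|\hat z_j-F_{v,v-j\ell}(z_0)\|_\infty+\max_{i<d}|\hat y_i-y_i| .$$
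Lemma 2 and the variance bound for sample means give $(\mathbb E\eta^2)^{1/2}\le\varepsilon+C/\sqrt N$.

Lemma 1 holds for every choice of weights, including those of Step 2. Since $\sum_jp_j\hat z_j=0$, it gives $\|p(L)y\|_\infty\le\eta$. Also $d\ge1$, because $p\ne0$ and $p(1)=0$. Now apply Lemma 3, noting that $m\le T/\ell\le2MR$. Clipping cannot increase the error, and bounds it by 4. ∎

### A.4. Proof of the Lower Bound in Theorem 3

Put $k=2D$, $\rho=n/T$ and $\theta=1/(4(D+2)T)$. The parameter $\gamma\in(0,1/2]$ is chosen later, and no constant depends on it. Let $\Delta$ be the forward difference. Repeated summation gives the following fact.

> **(S)** If $\Delta^if(x_0)=0$ for $i<b$ and $|\Delta^bf|\le A$ on $[x_0,x]$, then $|\Delta^jf(x)|\le A(x-x_0)^{b-j}$ for $j<b$.

**Step 1: two effect curves.** For $a\in\{0,1\}$, let
$$\Lambda_a=\{\exp(-\theta\pm\mathrm i\theta(m+a\gamma)):m=1,\dots,D\},\qquad\Lambda=\{1\}\cup\Lambda_0\cup\Lambda_1 .$$
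These $2k+1$ nodes lie within $(D+2)\theta$ of 1. Corresponding nodes of $\Lambda_0$ and $\Lambda_1$ are at least $c\gamma\theta$ apart, and all other pairs are at least $c\theta$ apart. Define the real sequence
$$K(x)=\theta^{2k}\sum_{\lambda\in\Lambda}\frac{\lambda^{x+k}}{\prod_{\lambda'\ne\lambda}(\lambda-\lambda')}=\theta^{2k}H_{x-k}(\Lambda),\qquad x\ge-k .$$
Splitting the sum gives $\gamma K=f_1-f_0$, where
$$f_a(x)=\sum_{\lambda\in\{1\}\cup\Lambda_a}b^a_\lambda\lambda^x$$
is real and $|b^a_\lambda|\le C$.

The polynomial $H_{T-1-k}(\Lambda)$ has $\binom{T-1+k}{2k}\ge(T/2k)^{2k}$ monomials. Each has modulus at least $e^{-1/4}$ and argument in $[-1/4,1/4]$. Hence
$$K(T-1)\ge c.\tag{5}$$

By the residue theorem,
$$\Delta^{2k}K(x)=\frac{\theta^{2k}}{2\pi\mathrm i}\oint_{|\nu-1|=2(D+2)\theta}\frac{\nu^{x+k}(\nu-1)^{2k}}{\prod_{\lambda\in\Lambda}(\nu-\lambda)}\,d\nu .$$
For $-k\le x\le T$, the integrand is at most $C/\theta$ in modulus, so $|\Delta^{2k}K(x)|\le C\theta^{2k}$. Moreover, $K$ vanishes at the $2k$ points $-k,\dots,k-1$. By (S),
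$$\theta^{-j}|\Delta^jK(x-j)|\le C\rho^{2k-j}\qquad(0\le x\le n,\ 0\le j\le k).\tag{6}$$

**Step 2: separating the launch date from the reading date.** For $\lambda\in\{1\}\cup\Lambda_a$, put $\zeta_\lambda=(\lambda^{-1}-1)/\theta$. These $k+1$ numbers are bounded, separated by $c$, and Lipschitz in $a\gamma$. So the Vandermonde systems
$$\sum_\lambda\beta^a_{j\lambda}\zeta_\lambda^i=\mathbf 1\{i=j\},\qquad0\le i\le k,$$
have solutions that are bounded and Lipschitz in $a\gamma$. For $1\le j\le k$, define
$$\varphi^a_j(u)=\sum_\lambda\beta^a_{j\lambda}\lambda^{-u},\qquad c^a_j(x)=(-\theta)^{-j}\Delta^jf_a(x-j)=\sum_{\lambda\in\Lambda_a}b^a_\lambda\zeta_\lambda^j\lambda^x .$$
Both are real by conjugate symmetry, and $\Delta^i\varphi_j^a(0)=\theta^j\mathbf 1\{i=j\}$ for $i\le k$.

As functions of $u$, both $f_a(x-u)$ and $f_a(x)+\sum_jc^a_j(x)\varphi^a_j(u)$ are combinations of the $k+1$ sequences $\lambda^{-u}$. Their differences of orders $0,\dots,k$ agree at zero, so they are equal. Subtracting the case $u=x$ yields
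$$f_a(x-u)=f_a(0)-\sum_{j=1}^kc^a_j(x)\big(\varphi^a_j(x)-\varphi^a_j(u)\big).\tag{7}$$

Let $\psi_j=\varphi^1_j-\varphi^0_j$. For $i\le k+2$ and $x,u\ge0$, the explicit formulas give
$$|c^a_j(x)|\le Ce^{-\theta x},\qquad|\Delta^i\varphi^a_j(u)|\le C\theta^ie^{\theta u},\qquad|\Delta^i\psi_j(u)|\le C\gamma\theta^i\ \text{ if }u\le T.\tag{8}$$

The last coordinate needs an extra factor of $\rho$. Set $\omega_j=1$ for $j<k$ and $\omega_k=\rho$. We claim that, for $0\le u,x\le n$,
$$|\Delta\varphi^a_j(u)|\le C\theta\omega_j,\qquad|\Delta\psi_j(u)|\le C\gamma\theta\rho^k\omega_j,\qquad\omega_j|c^1_j(x)-c^0_j(x)|\le C\gamma\rho^{k+1}.\tag{9}$$

The third bound follows from (6). For $j<k$, the first follows from (8). For $j=k\ge2$, it follows from $\Delta\varphi^a_k(0)=0$ and $|\Delta^2\varphi^a_k|\le C\theta^2$.

For the second bound, $\Delta^i\psi_j(0)=0$ for $i\le k$. By (S), it suffices to show that $|\Delta^{k+1}\psi_j|\le C\gamma\theta^{k+1}\omega_j$ on $[0,n]$. For $j<k$ this is (8). For $j=k$, reducing $\zeta^{k+1}$ modulo $\prod_\lambda(\zeta-\zeta_\lambda)$ gives
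$$\Delta^{k+1}\varphi^a_k(0)=\theta^{k+1}\sum_\lambda\zeta_\lambda=\theta^k\sum_{m=1}^D\big(2e^\theta\cos(\theta(m+a\gamma))-2\big).$$
Each cosine changes by at most $C\gamma\theta^2$ between $a=0$ and $a=1$. Thus $|\Delta^{k+1}\psi_k(0)|\le C\gamma\theta^{k+2}$. By (8) with $i=k+2$,
$$|\Delta^{k+1}\psi_k(u)|\le C\gamma\theta^{k+2}(1+u)\le C\gamma\theta^{k+1}\rho .$$
This proves (9).

**Step 3: two models.** For a constant $B$, let
$$G_j(t)=\begin{cases}B\omega_j(1+t/n),&t\le n,\\ G_j(n)+B(e^{\theta t}-e^{\theta n}),&t>n.\end{cases}$$
In model $a$, slot $j$ is redrawn at date $t$ with probability $1-G_j(t-1)/G_j(t)$ and mean
$$m^a_{jt}=\frac{\varphi^a_j(t)-\varphi^a_j(t-1)}{G_j(t)-G_j(t-1)} .$$
By (8) and (9), a large enough $B$ ensures $|m^a_{jt}|\le1/2$ at every date. The readout is
$$e_{t,t-1}(z)=\alpha\Big(f_a(0)-\sum_{j=1}^kc^a_j(t-1)\,G_j(t-1)\,z_j\Big).$$
Since $G_j(t)\le2Be^{\theta t}$, (8) shows that the coefficients are bounded uniformly in $t$. Choose a constant $\alpha>0$ so that $|h^w_t|\le1/2$ on the cube. Assumptions 1 and 2 then hold.

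The product of $G_j(t)$ and the mean of slot $j$ has the same increments as $\varphi^a_j(t)$. A slot with mean zero at date $u$ therefore has mean $(\varphi^a_j(x)-\varphi^a_j(u))/G_j(x)$ at date $x\ge u$. By (7),
$$e_{t,u}(0)=\alpha f_a(t-1-u).$$
Both models thus belong to $\mathcal M(0)$. By (5), their values of $\tau_T$ differ by $\alpha\gamma K(T-1)\ge c_0\gamma$ for a constant $c_0>0$.

**Step 4: sampling error.** We have $f_1(0)=f_0(0)$, because $K(0)=0$. By (9), there is a constant $C_1$ such that, through date $n$,
$$\eta=C_1\gamma\rho^{k+1}$$
bounds both $|m^1_{jt}-m^0_{jt}|$ and the difference between the two models' outcome functions $h^{w,1}_t$ and $h^{w,0}_t$ on the cube. Take $\gamma$ below a constant, so that $\eta\le1/4$.

Give each subject a sign $\xi$, independent of the surrogates, with mean $2a\eta$ in model $a$. For $t\le n$, set
$$Y_t=h^{w,0}_t(S_{t-1})+\frac{\xi}{2\eta}\big(h^{w,1}_t-h^{w,0}_t\big)(S_{t-1}).$$
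Then $|Y_t|\le1$, and its mean given the surrogate path is $h^{w,a}_t(S_{t-1})$, as required.

In both models, the data are the same function of the initial states, redraw times, redrawn values and signs $\xi$. Only the last two have different laws. Two signs whose means lie in $[-1/2,1/2]$ and differ by $x$ have Kullback–Leibler divergence at most $2x^2$. During the experiment, each slot is redrawn with probability at most $1/n$ per date. By the chain rule and data processing, the divergence between the two experiments is at most
$$N(2k+16)\eta^2\le CN\gamma^2\rho^{2k+2}.$$

Choose $\gamma=c\min\{1,R^{k+1}/\sqrt N\}$, with $c$ so small that this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. By Le Cam's two-point argument (Tsybakov 2009, Chapter 2), any estimator then errs by at least $c_0\gamma/2$ with probability at least $1/4$ in one of the models. The minimax error is therefore at least $c\min\{1,R^{k+1}/\sqrt N\}$.

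**Step 5: violations of parallel trends.** Let $\varepsilon>0$, and let outcomes equal their conditional means. Form a hybrid model that uses the rules of model 0 through date $n$ and those of model 1 afterwards. Its data have exactly the same law as in model 0. We claim that its contrasts satisfy
$$|e_{t,u}(0)-\alpha f_1(t-1-u)|\le C_2\gamma\rho^{k+1}\qquad(0\le u<t).\tag{10}$$

For $t\le n$, this follows from (6) with $j=0$. For $t>n$, the product of $G_j(t-1)$ and the mean of slot $j$ differs from its value in model 1 by $\mathbf 1\{u<n\}|\psi_j(n)-\psi_j(u)|$. This is at most $C\gamma\rho^{k+1}$ by (9), and $|c^1_j|\le C$ by (8). This proves (10).

Take $\gamma=c\min\{1,\varepsilon R^{k+1}\}$ with $c$ small. By (10), the hybrid belongs to $\mathcal M(\varepsilon)$, and its $\tau_T$ differs from that of model 0 by at least $\gamma(c_0-C_2\rho^{k+1})$. If $C_2\rho^{k+1}\le c_0/2$, this gives a lower bound of $c\min\{1,\varepsilon R^{k+1}\}$.

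Otherwise $R$ is bounded by a constant. In that case, compare $Y\equiv0$ with the model in which treated outcomes change to $\min\{\varepsilon,1\}$ after date $n$. Both belong to $\mathcal M(\varepsilon)$ and generate the same data, which gives the same bound.

The larger of the bounds from Steps 4 and 5 proves the theorem. ∎

### A.5. Variants of the Lower Bound

*Independent outcomes.* In Step 4, draw each $Y_t$ as a conditionally independent sign with the required mean. The divergence is then at most $CNn\eta^2$, which replaces $N$ by $NT_E$.

*Other designs.* At each date, apply to a subject the rule of the arm to which it is currently assigned. The bounds on redraw probabilities, redraw means and outcome functions hold in both arms and at every state. The chain rule therefore gives divergence at most $CN\eta^2$ for any assignment rule based on past observations. The models compared in Step 5 have identical rules through date $n$.

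*Same-state parallel trends.* For $D\ge2$, run Steps 1–4 with $\lfloor D/2\rfloor$ frequencies and $k=2\lfloor D/2\rfloor$, placing all $k$ slots in the treated arm. Give the control arm the same redraw probabilities and outcome slopes, but zero redraw means and a zero outcome intercept. Equal starting states cancel, so $e_{t,u}(s,s)=\alpha f_a(t-1-u)$ for all $s$. The minimax error under the same-state condition is thus at least $c\min\{1,R^{k+1}/\sqrt N\}$ for $T>T_E\ge k+1$.
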